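# EXACT VU-DECOMPOSITION OF NONSMOOTH NONCONVEX FUNCTIONS WITH INEXACT INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lower-$C^2$ functions given by an oracle whose values are wrong by at most $\kappa$ and whose vectors lie within $\theta$ of the subdifferential at the queried point. Neither error vanishes. Let $\sigma$ be a known lower bound on the half-width of the subdifferential at a given point. We prove that the $\mathcal{VU}$-decomposition at that point can be computed to arbitrary accuracy if $\theta<\sigma/2$, and in general cannot otherwise. For $\kappa>0$ and $1\le\dim\mathcal V<n$, the optimal number of oracle calls is $(1-\theta^2/\sigma^2)^{-\dim\mathcal V/2}$, up to factors polynomial in the dimension, a condition number and the number of digits requested. We then consider a strong local minimizer with a $C^k$ active manifold. Given a nearby starting point and bounds on the errors and local constants, we reach criticality $O(\kappa^{1-1/k})$ and objective error $O(\kappa^{2-2/k})$ as $\kappa\to0$, for every fixed $\theta$ below the slope of the function across the manifold. These exponents and this threshold are optimal.

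2020 *Mathematics Subject Classification.* Primary: 49J52, 90C26; Secondary: 90C60, 65K05.

*Key words and phrases.* Nonsmooth optimization, inexact information, $\mathcal{VU}$-decomposition, oracle complexity, lower-$C^2$.

## 1. Introduction

This paper concerns the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

for a lower-$C^2$ function $f$. At a point $x$, an oracle returns a number $F(x)$ and a vector $g(x)$ such that

$$|F(x)-f(x)|\le\kappa,\qquad g(x)\in\partial f(x)+B_\theta(0). \tag{2}$$

The errors are otherwise arbitrary and may depend on earlier calls.

Hare, Sagastizábal and Solodov [11] and Huang, Niu, Lin, Yin and Yuan [12] developed bundle methods for this oracle; see also Noll [19]. Under boundedness assumptions on their parameters, the methods of [11, 12] have accumulation points satisfying $0\in\partial f(\bar x)+B_\theta(0)$. The subgradient error thus passes directly into the answer.

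With exact information, high accuracy comes from space decomposition [13, 14, 17]. One splits $\mathbb R^n$ into a subspace $\mathcal V$, across which $f$ has a kink, and its orthogonal complement $\mathcal U$, along which $f$ is differentiable. Typically $\mathcal U$ is tangent to an *active manifold* on which $f$ is smooth [15]. Under the usual transversality conditions, this covers the following problems from [12].

**Example 1** (Eigenvalue optimization). For $f(x)=\lambda_{\max}(A(x))$, the active manifold consists of the points where the largest eigenvalue keeps its multiplicity.

**Example 2** (Sums of norms). For $f(x)=\sum_i|\varphi_i(x)|$, it consists of the points where the same terms vanish.

**Example 3** (Finite minimax). For $f(x)=\max_i f_i(x)$, it consists of the points where the same functions attain the maximum.

We ask whether this structure can be recovered from (2), at what cost, and whether it allows the error $\theta$ to be removed from the answer.

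Existing constructions need accurate or structured information. The bundle techniques of [3, 17] use exact subgradients of a convex function, and the methods of [1, 16] use a composite representation or second derivatives. For finite max functions, Hare [8] bounds the error of an approximate decomposition in terms of the errors in the gradients of the pieces. The derivative-free method of [10] drives those errors to zero.

Two positive facts are known for persistent errors. Subgradient methods can still converge exactly to sharp minima [18, 22], although in general they only approach a neighborhood of the critical set [2]. Also, identification theory [9] implies that points near a nondegenerate minimizer with sufficiently small subgradients lie on the active manifold. Neither fact supplies the decomposition.

Our results are as follows. Here $d=\dim\mathcal V$, $L$ is a Lipschitz constant, and

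$$\mathcal N_d=(1-\theta^2/\sigma^2)^{-d/2}. \tag{3}$$

- **Recovery (Theorem 4.2).** Suppose $\partial f(\bar x)$ has width at least $2\sigma$ in every direction of $\mathcal V$, and $\theta<\sigma/2$. A deterministic algorithm, probing sufficiently close to $\bar x$, finds $d$ and finds the decomposition to any accuracy $\varepsilon$. It makes $\mathcal N_d$ calls, times a polynomial in $n$, $L/(\sigma-2\theta)$ and $\log(1/\varepsilon)$. No active manifold is assumed.
- **Optimality (Theorem 4.3).** For every $\kappa>0$ and $1\le d<n$, even randomized methods need $\mathcal N_d/3$ calls to reach accuracy $1/6$. For $\theta\ge\sigma/2$, no number of calls suffices in general.
- **Minimization (Theorems 4.4 and 4.5).** Suppose $f$ rises with slope $\sigma>\theta$ across a $C^k$ active manifold, near a strong local minimizer. For small $\kappa$, a local method converges to a point with criticality $O(\kappa^{1-1/k})$ and objective error $O(\kappa^{2-2/k})$. These orders and the threshold $\theta=\sigma$ are optimal.

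For $k\ge3$, this objective error is of smaller order than the error in a single function value. Both parts of the oracle are needed: values alone leave an objective error of order at least $\kappa$, and subgradients alone leave one that does not decrease with $\kappa$.

The mechanism is that an error in (2) changes the size of a jump in the subgradient, but not its location. Accordingly, our results do not cover oracles that return $\varepsilon$-subgradients or subgradients at perturbed points. Unlike the methods of [11, 12], our algorithms use bounds on the errors and on the constants of $f$. We count oracle calls in exact arithmetic.

Section 2 gives the assumptions and basic inequalities. Section 3 states the algorithms. Section 4 proves the upper and lower bounds.

## 2. Preliminaries

We write $B_r(x)$ for a closed ball and $P_E$ for the orthogonal projection onto a subspace $E$. We set $\operatorname{gap}(E,E')=\|P_E-P_{E'}\|$. This equals $\|P_{E^\perp}P_{E'}\|$ when the dimensions agree, and equals $1$ otherwise.

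A lower-$C^2$ function is locally Lipschitz and becomes locally convex after adding $\frac\rho2|\cdot|^2$, for suitable $\rho$ [21, Section 10.F]. On an open ball where this holds,

$$f(y)\ge f(x)+\langle s,y-x\rangle-\tfrac\rho2|y-x|^2,\qquad s\in\partial f(x). \tag{4}$$

The directional derivative is $f'(x;y)=\max_{s\in\partial f(x)}\langle s,y\rangle$. The difference quotients converge to it uniformly for bounded $y$.

The $\mathcal{VU}$-decomposition at $x$ is

$$\mathcal V(x)=\operatorname{span}\big(\partial f(x)-\partial f(x)\big),\qquad \mathcal U(x)=\mathcal V(x)^\perp .$$

The half-width of the subdifferential,

$$W_x(y)=\tfrac12\big[f'(x;y)+f'(x;-y)\big]=\tfrac12\max_{s,s'\in\partial f(x)}\langle s-s',y\rangle,$$

is a seminorm with kernel $\mathcal U(x)$. Consequently

$$\omega_x(t)=\max_{z\in\mathcal U(x),\,|z|\le t}\frac{f(x+z)+f(x-z)-2f(x)}{2t}\longrightarrow0\qquad(t\downarrow0).$$

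**Assumption 2.1.** *On the open ball of radius $r$ about $\bar x$, the function $f$ is $L$-Lipschitz and $f+\frac\rho2|\cdot|^2$ is convex. Moreover, $0<\sigma\le L$ and $W_{\bar x}(y)\ge\sigma\operatorname{dist}(y,\mathcal U(\bar x))$ for all $y$.*

Every lower-$C^2$ function satisfies this assumption at every point, for some constants. For minimization we need more.

**Assumption 2.2.** *Let $k\ge2$ be an integer, $\sigma>0$ and $L\ge\max\{1,\sigma\}$. There are a point $\bar x$, an orthogonal decomposition $\mathbb R^n=\mathcal U\oplus\mathcal V$, and a $C^k$ map $v:\mathcal U\cap B_{1/L}(0)\to\mathcal V$ with $v(0)=0$ and $v'(0)=0$. The maps $\chi(u)=\bar x+u+v(u)$ and $\ell=f\circ\chi$ satisfy the following.*

1. *On the open ball of radius $3/L$ about $\bar x$, $f$ is $L$-Lipschitz and $f+\frac L2|\cdot|^2$ is convex.*
2. *The derivatives of $v$ and $\ell$ of orders $1,\dots,k$ have operator norms at most $L$. Also $\nabla\ell(0)=0$ and $\nabla^2\ell\succeq I/L$.*
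3. *$f(\chi(u)+w)\ge\ell(u)+\sigma|w|$ for all $w\in\mathcal V\cap B_{1/L}(0)$.*

We denote the image of $\chi$ by $\mathcal M$. The algorithms are not given $\mathcal M$, $\mathcal U$ or $\mathcal V$.

Assumption 2.2 quantifies standard hypotheses. Suppose $f$ is $C^k$-partly smooth at $\bar x$ [15], grows quadratically along the active manifold, and has $0\in\operatorname{ri}\partial f(\bar x)$. The manifold is locally a graph over $\mathcal U(\bar x)$, which gives items 1 and 2 for large $L$. Item 3 follows from (4) and the continuity of $\partial f$ along the manifold. It holds for any $\sigma$ smaller than the distance from $0$ to the relative boundary of $\partial f(\bar x)$. Active manifolds, nondegeneracy and quadratic growth are generic at minimizers of semialgebraic problems [6].

Given a base point $x$ and a scale $h>0$, two oracle calls produce

$$q(y)=\tfrac12\big[g(x+hy)-g(x-hy)\big]. \tag{5}$$

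**Lemma 2.3.** *Let Assumption 2.1 hold, write $\mathcal U=\mathcal U(\bar x)$, and suppose $|x-\bar x|+hR<r$. For $|y|\le R$ and $z\in\mathcal U\cap B_R(0)$, we have $|q(y)|\le L+\theta$ and*

$$\langle q(y),y-z\rangle\ge\sigma\operatorname{dist}(y,\mathcal U)-\theta|y-z|-\zeta, \tag{6}$$

*where*

$$\zeta=2L|x-\bar x|/h+3\rho hR^2+R\,\omega_{\bar x}(hR). \tag{7}$$

*Proof.* Choose $s_\pm\in\partial f(x\pm hy)$ within $\theta$ of the oracle vectors. Then $q(y)$ is within $\theta$ of $(s_+-s_-)/2$, which gives the norm bound. Adding two instances of (4) gives

$$\Big\langle\frac{s_+-s_-}2,y-z\Big\rangle\ge\frac{f(x+hy)+f(x-hy)-f(x+hz)-f(x-hz)}{2h}-2\rho hR^2 .$$

Replacing $x$ by $\bar x$ changes the fraction by at most $2L|x-\bar x|/h$. By (4),

$$f(\bar x+hy)+f(\bar x-hy)\ge2f(\bar x)+2hW_{\bar x}(y)-\rho h^2R^2 .$$

Finally, $f(\bar x+hz)+f(\bar x-hz)\le2f(\bar x)+2hR\,\omega_{\bar x}(hR)$. These estimates give (6). □

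The next lemma shows how much sharpness survives on an affine slice.

**Lemma 2.4.** *Let $\mathcal V=\mathcal U^\perp$, and let $S$ be a subspace with $\|P_{\mathcal V}P_S\|^2\le1-c^2$, where $c>0$. Every translate $A$ of $S^\perp$ meets $\mathcal U$, and*

$$\operatorname{dist}(y,\mathcal U)\ge c\operatorname{dist}(y,\mathcal U\cap A),\qquad y\in A.$$

*Proof.* We have $\mathcal V\cap S=\{0\}$, so $\mathcal U+S^\perp=\mathbb R^n$ and $\mathcal U\cap A\neq\emptyset$. Let $z$ be the point of $\mathcal U\cap A$ nearest to $y$, and put $e=y-z$. Then $e\in S^\perp$ and $e\in(\mathcal U\cap S^\perp)^\perp=\mathcal V+S$. Hence $e=P_{S^\perp}w$ for some $w\in\mathcal V$, and $|e|\ge c|w|$. Therefore

$$|e|^2=\langle e,w\rangle\le|P_{\mathcal V}e|\,|e|/c .$$

Since $P_{\mathcal V}e=P_{\mathcal V}y$, the claim follows. □

Part (i) below is an inexact version of the aiming inequality used in [4].

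**Lemma 2.5.** *Let Assumption 2.2 hold. Let $s\le1/(2L)$, $x\in B_s(\bar x)$ and $z\in\mathcal M\cap B_s(\bar x)$.*

*(i) $\langle g(x),x-z\rangle\ge\sigma|P_{\mathcal V}(x-z)|-(\theta+3L^2s)|x-z|$.*

*(ii) $\mathcal U(z)$ is the tangent space of $\mathcal M$ at $z$, and $\operatorname{gap}(\mathcal U(z),\mathcal U)\le Ls$. Assumption 2.1 holds at $z$ with the same $L,\sigma$ and with $\rho=L$, $r=1/L$. Also $\omega_z(t)\le L^2t$ for $t\le1/(2L)$.*

*Proof.* Write $z=\chi(u)$ and $x=\chi(u')+w$ with $w\in\mathcal V$. Then $|u|,|u'|\le s$, $|u-u'|\le|x-z|$ and $|w|\le1/L$. Both $v$ and $\ell$ are $Ls$-Lipschitz on $\mathcal U\cap B_s(0)$. Item 3 gives

$$f(x)-f(z)\ge\sigma|w|-Ls|x-z|\ge\sigma|P_{\mathcal V}(x-z)|-(1+\sigma)Ls|x-z|.$$

Combining this with (4), (2) and $|x-z|\le2s$ proves (i).

Let $T$ be the tangent space at $z$. Take $y=\chi'(u)\xi\in T$ with $|y|\le1/(2L)$. Then $|\xi|\le|y|$ and $|z\pm y-\chi(u\pm\xi)|\le L|\xi|^2/2$, so

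$$f(z+y)+f(z-y)-2f(z)\le2L^2|y|^2. \tag{8}$$

Thus $T\subset\mathcal U(z)$. Every $y\in\mathbb R^n$ differs from some $w\in\mathcal V$ by an element of $T$. By item 3,

$$W_z(y)=W_z(w)\ge\sigma|w|\ge\sigma\operatorname{dist}(y,T).$$

Hence $\mathcal U(z)=T$, and Assumption 2.1 holds at $z$. The bound on $\omega_z$ follows from (8). Finally, $\operatorname{gap}(T,\mathcal U)\le\|v'(u)\|\le Ls$. □

## 3. Algorithm statement

Put $G=2L$. This bounds the norm of every vector $g$ or $q$ used below. Our basic procedure is the subgradient method with geometrically decreasing steps [5, 7].

**Procedure 3.1** (Descent). The inputs are an affine space $A$ with direction $A_0$, a point $y_0\in A$, and numbers $D>0$, $0<\gamma\le G/2$ and $\tau\ge0$. Set

$$D_i=D\Big(1-\frac{\gamma^2}{4G^2}\Big)^i .$$

While $D_i>\tau$, obtain a vector $q_i$ at $y_i$ and put

$$y_{i+1}=y_i-\frac{\gamma D_i}{G^2}P_{A_0}q_i .$$

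Return the last point. If $\tau=0$, the procedure runs forever.

If $|q_i|\le G$, the path has length at most $4GD/\gamma$. For $0<\tau<D$, there are at most $\lceil4(G/\gamma)^2\log(D/\tau)\rceil$ steps.

To find $\mathcal U$, we descend along the vectors (5). Unconstrained descent might end at $y=0$, which says nothing about $\mathcal U$. We therefore use slices $\langle a,y\rangle=1$. By (6) and Lemma 2.4, such a slice works when $|P_{\mathcal U}a|>\theta/\sigma$.

For $\theta<\sigma/2$ and an accuracy $\varepsilon\in(0,1)$, define

$$c_0=\frac\theta\sigma,\qquad \nu=\frac1{10n},\qquad \gamma=\sigma\nu,\qquad R=\frac{6G}{\sigma\nu^2},$$

$$\delta=\frac{\varepsilon\nu}n,\qquad K=\Big\lceil\Big(\frac{8G}{\sigma-2\theta}\Big)^2\Big\rceil,\qquad \tau=\frac\delta{2K}. \tag{9}$$

A standard random covering argument supplies the slices.

**Lemma 3.2.** *For $1\le m\le n$, there is a set $\mathcal A_m$ of unit vectors in $\mathbb R^m$ such that every unit $w$ has $\langle a,w\rangle\ge c_0+2\nu$ for some $a\in\mathcal A_m$. It satisfies $|\mathcal A_m|\le Cn^2\log(2n)\,\mathcal N_{m-1}$, with $C$ absolute.*

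*Proof.* For $m=1$, take $\{\pm1\}$. For $m\ge2$ and $a$ uniform on the sphere, $\langle a,w\rangle$ has density at least $\pi^{-1}(1-t^2)^{(m-1)/2}$. Since $c_0<1/2$,

$$1-(c_0+4\nu)^2\ge\Big(1-\frac3{4n}\Big)(1-c_0^2).$$

Integrating over $[c_0+3\nu,c_0+4\nu]$ gives

$$\Pr\big(\langle a,w\rangle\ge c_0+3\nu\big)\ge\frac{\nu}{2\pi\mathcal N_{m-1}}=:\alpha .$$

The sphere has a $\nu$-net with at most $(3/\nu)^m$ points. Draw $\lfloor m\log(3/\nu)/\alpha\rfloor+1$ independent vectors. By a union bound, with positive probability every net point has inner product at least $c_0+3\nu$ with one of them. Such a draw is the required set. □

**Algorithm 3.3** ($\mathcal{VU}$-decomposition with inexact information).

**Step 1** (Input and Initialization). Take $x,h,L,\sigma,\theta,\varepsilon$ and the parameters (9). Set $j=0$.

**Step 2** (Slice Generation). The vectors accepted so far are $b_1,\dots,b_j$. For $m=1,\dots,n-j$ in turn, place an isometric copy of $\mathcal A_m$ in an $m$-dimensional subspace of $\{b_1,\dots,b_j\}^\perp$. Perform Steps 3 and 4 for each vector $a$ of that copy. If no candidate is accepted, stop and return $\widetilde{\mathcal U}=\operatorname{span}\{b_1,\dots,b_j\}$.

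**Step 3** (Descent). Run Procedure 3.1 with $q_i=q(y_i)$, $y_0=a$, $D=1/\nu$ and the above $\gamma,\tau$, on

$$A=a+\{b_1,\dots,b_j,a\}^\perp .$$

Normalize its output $y$ to obtain the candidate $b=y/|y|$.

**Step 4** (Aggregate Test). From $y_0=b$, take $K$ steps $y_{i+1}=y_i-(\tau/G)q(y_i)$, and form

$$\hat q=\frac1K\sum_{i=0}^{K-1}q(y_i).$$

If $|\hat q|\le\sigma/2$, accept $b_{j+1}=b$, increase $j$ and restart Step 2. Otherwise continue with the next $a$.

The minimization method uses subgradients across $\mathcal M$ and function values along it. Its parameters are fixed in the proof of Theorem 4.4.

**Algorithm 3.4** (Minimization with inexact information).

**Step 1** (Decomposition). If $\theta<\sigma/2$, run Procedure 3.1 in $\mathbb R^n$ from $x^0$ with the vectors $g$, and apply Algorithm 3.3 at its output. Otherwise, estimate $\mathcal U$ from function values on a small sphere about $x^0$. Call the result $\widetilde{\mathcal U}$, and put $\widetilde{\mathcal V}=\widetilde{\mathcal U}^\perp$.

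**Step 2** (Reduced Function). To evaluate the reduced function at $\xi\in\widetilde{\mathcal U}$, run Procedure 3.1 with the vectors $g$ on $\xi+\widetilde{\mathcal V}$. Start from $\xi+P_{\widetilde{\mathcal V}}x^0$, use tolerance $\kappa/L$, and read $F$ at the output.

**Step 3** ($\mathcal U$-Steps). Starting from $P_{\widetilde{\mathcal U}}x^0$, apply the gradient method to the reduced function, using finite differences with spacing $\kappa^{1/k}$.

**Step 4** (Final $\mathcal V$-Step). At the last $\xi$, run the descent of Step 2 with tolerance $0$.

## 4. Asymptotic analysis

We first record the behavior of the descent procedure. The argument is that of [5, 7], with an additive error.

**Lemma 4.1.** *In Procedure 3.1, let $Z\subset A$ be nonempty and closed, with $\operatorname{dist}(y_0,Z)\le D$. Let $|q_i|\le G$ and $0\le\zeta\le\gamma\tau/4$. Suppose that, whenever $\operatorname{dist}(y_i,Z)\le D_i$, a nearest point $z_i\in Z$ satisfies*

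$$\langle q_i,y_i-z_i\rangle\ge\gamma|y_i-z_i|-\zeta .$$

*Then $\operatorname{dist}(y_i,Z)\le D_i$ for every iterate.*

*Proof.* Put $e_i=\operatorname{dist}(y_i,Z)$ and $\lambda=\gamma^2/G^2\le1/4$. Suppose $e_i\le D_i$ and $D_i>\tau$. Since $y_i-z_i\in A_0$,

$$e_{i+1}^2\le|y_{i+1}-z_i|^2\le e_i^2-2\lambda D_ie_i+\tfrac32\lambda D_i^2 .$$

The right side is convex in $e_i$, and its maximum over $[0,D_i]$ is $(1-\lambda/2)D_i^2\le D_{i+1}^2$. □

### 4.1. Recovery of the decomposition

**Theorem 4.2.** *Let Assumption 2.1 hold, with $0\le\theta<\sigma/2$ and $d=\dim\mathcal V(\bar x)$. Let $\varepsilon\in(0,1)$. With the notation (7) and (9), suppose that*

$$|x-\bar x|+hR<r,\qquad\zeta\le\gamma\tau/4. \tag{10}$$

*Then, for every oracle (2), Algorithm 3.3 returns a subspace satisfying*

$$\dim\widetilde{\mathcal U}=n-d,\qquad\operatorname{gap}(\widetilde{\mathcal U},\mathcal U(\bar x))\le\varepsilon .$$

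*It uses no function values. Its number of calls is at most*

$$Cn^7\Big(\frac L{\sigma-2\theta}\Big)^2\log\Big(\frac{2nL}{(\sigma-2\theta)\varepsilon}\Big)\,\mathcal N_d, \tag{11}$$

*with $C$ absolute. For $x=\bar x$, condition (10) holds for all sufficiently small $h$.*

*Proof.* Write $\mathcal U,\mathcal V$ for the decomposition at $\bar x$. By the path length bound, all iterates lie in $B_{R-D}(0)$, where $D=1/\nu$. Hence (6) applies to them and to the points of $\mathcal U$ used below. Put $t=\tau/G$. By (10), $2t\zeta\le t^2G^2$.

*The test rejects every $b$ with $\operatorname{dist}(b,\mathcal U)>\delta$.* The test moves a total distance of at most $K\tau=\delta/2$. Thus $e_i=\operatorname{dist}(y_i,\mathcal U)\ge\delta/2$. Applying (6) with $z=P_{\mathcal U}y_i$ gives

$$e_{i+1}^2\le e_i^2-2t(\sigma-\theta)e_i+2t^2G^2 .$$

It follows that

$$e_{i+1}-e_i\le\frac{e_{i+1}^2-e_i^2}{2e_i}\le-t\Big(\sigma-\theta-\frac GK\Big).$$

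Since $Kt|\hat q|=|y_K-y_0|\ge e_0-e_K$, we obtain $|\hat q|\ge\sigma-\theta-G/K>\sigma/2$.

*The test accepts every $b$ with $\operatorname{dist}(b,\mathcal U)\le\tau$.* Fix $z=P_{\mathcal U}b$, and now put $e_i=|y_i-z|$. By (6),

$$e_{i+1}^2\le(e_i+t\theta)^2+2t^2G^2 .$$

Induction gives $e_i\le it\theta+(\tau^2+2it^2G^2)^{1/2}$. Since $\tau=tG$,

$$|\hat q|\le\frac{e_0+e_K}{Kt}\le\theta+\frac{4G}{\sqrt K}\le\frac\sigma2 .$$

*At most $n-d$ vectors are accepted.* The accepted vectors are orthonormal by construction. By the first claim,

$$\sum_{i\le j}|P_{\mathcal V}b_i|^2\le n\delta^2\le\varepsilon^2\nu^2<1. \tag{12}$$

Their span therefore meets $\mathcal V$ only at $0$, so $j\le n-d$.

*If $j<n-d$, a further vector is accepted with $m\le d+1$.* Suppose Step 2 reaches $m=d+1$. The subspace chosen there contains a unit vector of $\mathcal U$, by a dimension count. By Lemma 3.2, one of its trial vectors satisfies $|P_{\mathcal U}a|\ge c_0+2\nu$. For $S=\operatorname{span}\{b_1,\dots,b_j,a\}$, inequality (12) gives

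$$\|P_{\mathcal V}P_S\|^2\le\nu^2+1-(c_0+2\nu)^2\le1-(c_0+\nu)^2 .$$

Apply Lemma 2.4 with $c=c_0+\nu$, and put $Z=\mathcal U\cap A$. Then $\operatorname{dist}(a,Z)\le1/c\le D$. If an iterate $y$ of Step 3 is within $D$ of its projection $z$ onto $Z$, then (6) gives

$$\langle q(y),y-z\rangle\ge(\sigma c-\theta)|y-z|-\zeta=\gamma|y-z|-\zeta .$$

By Lemma 4.1, the output is within $\tau$ of $\mathcal U$. Its norm is at least $1$, since its inner product with $a$ is $1$. Thus $b$ is also within $\tau$ of $\mathcal U$. It is accepted, unless an earlier candidate already was.

The algorithm therefore stops with $j=n-d$, and (12) bounds the gap. There are at most $n+1$ passes through Step 2. Each uses only $m\le\min\{d+1,n\}$, including the last, where $m\le d$. Each trial costs

$$O\big((G/\gamma)^2\log(D/\tau)+K\big)$$

calls. Lemma 3.2 now gives (11). The last assertion follows from $\omega_{\bar x}(t)\to0$. □

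Next we show that the threshold and the exponential factor cannot be improved. Hiding a random direction from an algorithm is a standard device; see [20] for its use with inexact values.

Given $\kappa,\sigma>0$, let $\mathcal F$ consist of the functions satisfying Assumption 2.1 at $\bar x=0$ with

$$L=\sigma,\qquad r=\infty,\qquad\rho=4\sigma^2/\kappa,\qquad\omega_0\equiv0 .$$

For $\theta<\sigma/2$ and given $\varepsilon$, one choice of $h$ makes Theorem 4.2 apply to all of $\mathcal F$.

**Theorem 4.3.** *Let $\kappa,\sigma>0$ and $0<\varepsilon\le1/6$. Call a randomized method successful on a class if, for every function in it and every oracle (2), it returns a subspace within gap $\varepsilon$ of $\mathcal U(0)$ with probability at least $2/3$.*

*(i) If $\theta\ge\sigma/2$, no method is successful on $\mathcal F$.*

*(ii) Let $0<\theta<\sigma/2$ and $1\le d<n$. A method that makes at most $N$ calls and is successful on $\{f\in\mathcal F:\dim\mathcal V(0)=d\}$ satisfies*

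$$N\ge\max\Big\{\frac{\mathcal N_d}3,\ \frac{\log(1/(3\varepsilon))}{2\log(3\sigma/\theta)}\Big\}.$$

*Proof.* Put

$$m(t)=(1+\sigma^2t^2/\kappa^2)^{-1/2},\qquad\psi(t)=t\,m(t).$$

For $t\ge0$ we have $0\le\psi\le\kappa/\sigma$ and $0\le\psi'=m^3\le m\le1$. For a unit vector $e$, differentiation shows that the Hessian of $\sigma m(|x|)\langle e,x\rangle$ has norm at most $4\sigma^2/\kappa$. A maximum of such functions therefore has the weak convexity required in $\mathcal F$.

(i) Both $f_0=0$ and $f_1(x)=\sigma\psi(|x_1|)$ belong to $\mathcal F$. Return $F=0$ and $g=\frac12\nabla f_1(x)$, with $g=0$ when $x_1=0$. This oracle is valid for both functions. Their $\mathcal U$-spaces have different dimensions, so no output is correct for both.

(ii) Our functions depend only on the first $d+1$ variables, so we suppress the others. For a unit vector $w\in\mathbb R^{d+1}$, let

$$f_w(x)=\sigma m(|x|)\,|P_{w^\perp}x| .$$

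For $x\ne0$, put $t=|x|$ and $c=\langle w,x\rangle/t$, so that $f_w(x)=\sigma\psi(t)\sqrt{1-c^2}$. When $|c|<1$, the radial component of $\nabla f_w(x)$ is $\sigma\psi'(t)\sqrt{1-c^2}$. The orthogonal component has norm $\sigma m(t)|c|$.

Thus $f_w$ is $\sigma$-Lipschitz. It vanishes on $\mathbb Rw$, and $\partial f_w(0)=B_\sigma(0)\cap w^\perp$. Hence $f_w\in\mathcal F$, with $\mathcal V(0)=w^\perp$.

Consider the answers

$$F(x)=0,\qquad g(x)=\sigma\psi'(t)\sqrt{1-c_0^2}\,\frac xt,\qquad g(0)=0, \tag{13}$$

which do not depend on $w$. The value is always valid, and so is $g(0)$. If $|c|\le c_0$, then

$$|g(x)-\nabla f_w(x)|^2\le\sigma^2\Big[\big(\sqrt{1-c^2}-\sqrt{1-c_0^2}\big)^2+c^2\Big]\le\sigma^2c_0^2=\theta^2 .$$

Here we used $(\sqrt a-\sqrt b)^2\le a-b$ for $a\ge b\ge0$. Let the oracle use (13), except that it returns an exact subgradient when $|c|>c_0$.

Choose $w$ uniformly. For a fixed unit vector $e$, the variable $\langle w,e\rangle^2$ has the distribution $\operatorname{Beta}(1/2,d/2)$. This is stochastically dominated by $\operatorname{Beta}(1,d/2)$, so

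$$\Pr\big(|\langle w,e\rangle|\ge a\big)\le(1-a^2)^{d/2},\qquad0\le a\le1. \tag{14}$$

Suppose one subspace is a correct output for both $w$ and $w'$. Then $|\langle w,w'\rangle|\ge\sqrt{1-4\varepsilon^2}$. By (14), any fixed output is therefore correct with probability at most $(2\varepsilon)^d\le1/3$.

Fix the method's random seed and run it for at most $N$ calls against (13). The queries and output are independent of $w$. By (14), the true run differs from this run with probability at most $N/\mathcal N_d$. Averaging over the seed gives

$$\tfrac23\le\tfrac13+N/\mathcal N_d .$$

For the second bound, return $F=0$ and round a true subgradient to a fixed $\theta$-net of $B_\sigma(0)\subset\mathbb R^{d+1}$. There are at most $(3\sigma/\theta)^{d+1}$ possible answers per call. Counting the possible outputs for each seed gives

$$\tfrac23\le(3\sigma/\theta)^{(d+1)N}(2\varepsilon)^d,$$

which implies the claim. □

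For $\theta<\sigma/2$, the quantity $\log\mathcal N_d$ is of order $d\theta^2/\sigma^2$. Suppose $1\le d<n$ and $L/(\sigma-2\theta)$ is polynomial in $n$. Then the decomposition can be recovered with polynomially many calls exactly when

$$\theta=O\big(\sigma\sqrt{(\log n)/d}\big).$$

### 4.2. Minimization below the subgradient error

**Theorem 4.4.** *Fix $k,L,\sigma$ as in Assumption 2.2, an integer $p\ge0$, and $0\le\theta<\sigma$. There are positive constants $r_0,\kappa_0,C$, depending only on these five numbers, with the following property.*

*For $0<\kappa\le\kappa_0$, the parameters of Algorithm 3.4 can be chosen from these numbers, $n$ and $\kappa$ so that, whenever Assumption 2.2 holds with $\dim\mathcal U\le p$ and $|x^0-\bar x|\le r_0$, the iterates converge R-linearly to a point $x^*\in\mathcal M$ satisfying*

$$|x^*-\bar x|+\operatorname{dist}(0,\partial f(x^*))\le C\kappa^{1-1/k},\qquad f(x^*)-f(\bar x)\le C\kappa^{2-2/k}. \tag{15}$$

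*After $N_1+C\log^2(1/\kappa)$ calls, all iterates satisfy the bounds on distance and objective value. The cost $N_1$ of Step 1 is independent of $\kappa$. It is at most $Cn^8\mathcal N_{\dim\mathcal V}$ if $\theta<\sigma/2$, and at most $C^n$ otherwise.*

*Proof.* Constants below depend only on $k,L,\sigma,p,\theta$. We decrease $r_0$, and then $\kappa_0$, as needed. Put $\gamma_0=(\sigma-\theta)/2$. Choose $\varepsilon_0\in(0,1/4]$ and $0<s\le\varepsilon_0/L$ with

$$2\sigma\varepsilon_0+3L^2s\le\gamma_0 .$$

For $x\in B_s(\bar x)$ and $z\in\mathcal M\cap B_s(\bar x)$, Lemma 2.5(i) gives

$$|P_{\mathcal U}(x-z)|\le2\varepsilon_0|x-z|\quad\Longrightarrow\quad\langle g(x),x-z\rangle\ge\gamma_0|x-z|. \tag{16}$$

Every descent along the vectors $g$ uses the parameter $\gamma_0$.

*Step 1 yields $\operatorname{gap}(\widetilde{\mathcal U},\mathcal U)\le2\varepsilon_0$.* First let $\theta<\sigma/2$, and run the descent with $D=r_0$. For small $r_0$, its iterates and their nearest points on $\mathcal M$ lie in $B_s(\bar x)$. Their differences are normal to $\mathcal M$, so (16) applies by Lemma 2.5(ii). Lemma 4.1, with $Z=\mathcal M$, gives a point $x$ within any prescribed distance $\tau'$ of some $z\in\mathcal M\cap B_s(\bar x)$.

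By Lemma 2.5(ii), condition (10) holds at $z$, with $\varepsilon=\varepsilon_0$, for suitable $h$ and $\tau'$ that are inverse polynomials in $n$. Theorem 4.2 gives $\operatorname{gap}(\widetilde{\mathcal U},\mathcal U(z))\le\varepsilon_0$. This proves the claim and the first bound on $N_1$.

Now let $\sigma/2\le\theta<\sigma$. For unit $y$, put $\phi(y)=[f(\bar x+hy)-f(\bar x)]/h$. For small $h$, Assumption 2.2 gives

$$\phi(y)\ge\sigma|P_{\mathcal V}y|-Ch,\qquad\text{and}\qquad\phi(y)\le Ch\ \text{ if }y\in\mathcal U .$$

Let $y'$ be a nearest point to $y$ in an $h$-net of the unit sphere, and define

$$\tilde\phi(y)=[F(x^0+hy')-F(x^0)]/h .$$

This takes at most $(3/h)^n+1$ calls, and $|\tilde\phi-\phi|\le Lh+2(Lr_0+\kappa_0)/h$. Choose $h$, and then $r_0,\kappa_0$, so that this error plus $Ch$ is at most $\sigma\varepsilon_0$.

Take $\widetilde{\mathcal U}$ of maximal dimension among the subspaces on whose unit sphere $\tilde\phi\le\sigma\varepsilon_0$. The subspace $\mathcal U$ qualifies. Every qualifying subspace has $|P_{\mathcal V}y|\le2\varepsilon_0<1$ on its unit sphere. Hence $\dim\widetilde{\mathcal U}=\dim\mathcal U$, and the claim follows.

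*Step 2 evaluates a smooth function.* Consider $u\mapsto P_{\widetilde{\mathcal U}}\chi(u)$ on $\mathcal U\cap B_s(0)$. It is an affine map with singular values at least $\sqrt3/2$, plus a $\frac14$-Lipschitz map. Put $\bar\xi=P_{\widetilde{\mathcal U}}\bar x$. The map has a $2$-Lipschitz $C^k$ inverse $u(\xi)$ on $\widetilde{\mathcal U}\cap B_{s/2}(\bar\xi)$, whose derivatives up to order $k$ are bounded by constants.

Set $\tilde\ell(\xi)=\ell(u(\xi))$. Since $\nabla\ell(0)=0$, we have $\nabla\tilde\ell(\bar\xi)=0$. For small $r_0$, the chain rule gives constants $0<\mu\le\beta$ such that

$$\mu I\preceq\nabla^2\tilde\ell(\xi)\preceq\beta I\qquad\text{for }|\xi-\bar\xi|\le2r_0 .$$

For such $\xi$, the point $z=\chi(u(\xi))$ lies in $\xi+\widetilde{\mathcal V}$, within $8r_0$ of the starting point of Step 2. Take $D=8r_0$. For small $r_0$, the descent stays in $B_s(\bar x)$. Since $x-z\in\widetilde{\mathcal V}$ for every iterate $x$, implication (16) applies.

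Lemma 4.1, with $Z=\{z\}$, shows that the descent converges linearly to $z$. Step 2 therefore evaluates $\tilde\ell(\xi)$ with error at most $2\kappa$, using $C\log(1/\kappa)$ calls.

*Step 3 locates $\bar\xi$.* Fix coefficients $\alpha_0,\dots,\alpha_{k-1}$ such that $\sum_j\alpha_jP(j)=P'(0)$ for every polynomial $P$ of degree less than $k$. Along each vector $e$ of an orthonormal basis of $\widetilde{\mathcal U}$, estimate the derivative by

$$t^{-1}\sum_j\alpha_j\tilde\ell(\xi+jte),\qquad t=\kappa^{1/k},$$

using the values from Step 2. By Taylor's theorem, the gradient error is at most

$$E=C(t^{k-1}+\kappa/t)=2C\kappa^{1-1/k}.$$

Take $\kappa_0$ small enough that $kt\le r_0$ and $E\le\mu r_0$. With step size $1/\beta$,

$$|\xi_{i+1}-\bar\xi|\le(1-\mu/\beta)|\xi_i-\bar\xi|+E/\beta .$$

The iterates stay within $r_0$ of $\bar\xi$. After $C\log(1/\kappa)$ steps, they are within $2E/\mu$ of it.

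*Step 4 converges to the manifold.* The final descent converges R-linearly to $x^*=\chi(u^*)$, where $|u^*|\le4E/\mu$. Thus

$$|x^*-\bar x|\le2|u^*|,\qquad f(x^*)-f(\bar x)\le\tfrac L2|u^*|^2 .$$

By item 3 of Assumption 2.2, $x^*$ locally minimizes $f(x)-\ell(P_{\mathcal U}(x-\bar x))$. Hence $\nabla\ell(u^*)\in\partial f(x^*)$, and $\operatorname{dist}(0,\partial f(x^*))\le L|u^*|$. This proves (15).

Finally, $C\log(1/\kappa)$ steps of the final descent bring all later iterates within $\kappa^2$ of $x^*$. This gives the stated number of calls. □

The last theorem shows that the exponents, the threshold and the use of both kinds of information are all necessary.

**Theorem 4.5.** *Let $n=2$, $k\ge2$, $\sigma,\theta,r_0>0$ and $L\ge\sigma+3$, and let $\kappa>0$ be sufficiently small. Consider any randomized method that starts at $0$ and determines a point $x^*$ from finitely or infinitely many calls. In each case below, there are a convex function satisfying Assumption 2.2 with $|\bar x|\le r_0$, and an oracle (2), for which both inequalities hold with probability at least $1/2$.*

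*(i) For every method,*

$$\operatorname{dist}(0,\partial f(x^*))\ge\tfrac12\kappa^{1-1/k},\qquad f(x^*)-f(\bar x)\ge\tfrac1{12}\kappa^{2-2/k}.$$

*(ii) If $\theta\ge\sigma$, or if the method ignores subgradients,*

$$\operatorname{dist}(0,\partial f(x^*))\ge\sigma,\qquad f(x^*)-f(\bar x)\ge\kappa .$$

*(iii) If the method ignores values, then with $\theta'=\min\{\theta,r_0\}$,*

$$\operatorname{dist}(0,\partial f(x^*))\ge\theta',\qquad f(x^*)-f(\bar x)\ge\tfrac12\theta'^2 .$$

*Proof.* Write $x=(u,w)$ and $f_0(u,w)=u^2/2+\sigma|w|$. In each case we give two functions that supply the same information to the method. They satisfy Assumption 2.2 with $v\equiv0$, and their minimizers lie in $B_{r_0}(0)$ for small $\kappa$.

(i) Let $t=\kappa^{1/k}\le1$, with $t^{k-1}\le\min\{\theta,r_0\}$, and take

$$f_\pm=f_0\pm\tfrac12t^k\sin(u/t).$$

An exact oracle for $f_0$ is valid for both. Their smooth parts $\ell_\pm$ satisfy $\frac12\le\ell_\pm''\le\frac32$ and $\ell_\pm'(0)=\pm t^{k-1}/2$. By symmetry, assume $u^*\ge0$ with probability at least $1/2$. On that event, $\ell_+'(u^*)\ge t^{k-1}/2$, and the objective error for $f_+$ is at least $\ell_+'(u^*)^2/3$.

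(ii) Take $f_\pm=u^2/2+\sigma|w\pm\kappa/\sigma|$. The values of $f_0$ are valid for both. If $\theta\ge\sigma$, so is the vector $(u,0)$. When $\pm w^*\ge0$, both inequalities hold for $f_\pm$. One of these two events has probability at least $1/2$.

(iii) Take $f_\pm=f_0\pm\theta'u$ and return subgradients of $f_0$. When $\pm u^*\ge0$, both inequalities hold for $f_\pm$. Again one of the two events has probability at least $1/2$. □

Part (ii) with $\sigma=\theta$ shows that the criticality level $\theta$ of [11, 12] cannot be improved over all lower-$C^2$ functions, however small $\kappa>0$ is. Theorem 4.4 improves it under Assumption 2.2 as soon as the slope across the active manifold exceeds $\theta$.

## 5. Conclusion

Subgradients with a fixed error $\theta<\sigma/2$ determine the $\mathcal{VU}$-decomposition of a lower-$C^2$ function exactly. The threshold is sharp, and the exponential part of the optimal cost is $(1-\theta^2/\sigma^2)^{-\dim\mathcal V/2}$. Under Assumption 2.2, inexact subgradients and inexact values together give a local accuracy that neither gives alone, and whose order in $\kappa$ is optimal. We have not optimized the polynomial factor in (11), and we have not treated unknown error bounds or unknown local constants.
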